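\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Y{\mathcal{Y}}
\def\N{\mathcal{N}}
\def\one{\mathbf{1}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Random Utility Models Are Not Universal\\ for Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms based on random utility models are meant to exploit dependence among the alternatives through correlated errors. We show that there are simple dependence structures which no error distribution can exploit. First, for every $\delta>0$ there are problems with $n$ alternatives and minimax regret $O_\delta(\sqrt T)$ on which every random utility algorithm has regret at least $(1-\delta)\sqrt{2T\ln n}$. Up to $\delta$, this is the guarantee of the multinomial logit, which ignores the structure. The bound allows arbitrary correlation, adaptive step sizes and non-additive utilities. Second, there is a class of Littlestone dimension two on which Follow the Perturbed Leader has linear regret for every data-independent perturbation. We also bound the regret of additive models from below on general nest structures in terms of their discrepancy.
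\end{abstract}

\section{Introduction}
This paper asks whether a suitably specified random utility model can exploit any given dependence structure in the experts setting. \citet{melo2021} and \citet{mm2023,mm2025} use the surplus functions of additive random utility models (ARUM) as potentials in the gradient based prediction algorithm (GBPA) of \citet{alt2016}. They go beyond the multinomial logit (MNL) because correlated errors can reflect dependence among the alternatives. Their bounds concern unrestricted rewards, where the MNL is already asymptotically optimal, so the real test is a known set $\Y$ of dependent reward vectors. For symmetric $\Y$, some convex potential is always nearly minimax optimal \citep{sst2011}. It is natural to hope that a surplus function is too. Every surplus function corresponds to a regularizer \citep{alst2014}, and although some regularizers have no exact random utility representation \citep{hs2002,kt2019}, this does not rule out a model with comparable regret.
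\\[1em]
The first part of the paper shows that the hope fails by the largest possible margin. We construct overlapping nests for which the minimax regret is $O(\sqrt T)$, uniformly in $n$, while no random utility algorithm improves on the leading term $\sqrt{2T\ln n}$ of the MNL bound by more than a prescribed fraction (Theorem \ref{thm:main}). The learner knows the nests, has unlimited computing power and may choose any joint law for the $n$ errors. This differs from the lower bound of \citet{hk2016}, where the experts are reached through a limited number of oracle calls. It also differs from questions about noise that is linear in given attributes, such as the conjecture of \citet{kw2015}. The obstacle is a form of the red bus/blue bus effect: a large nest almost always contains a larger error than a small one. Nested logit models correct this effect for one hierarchy, and hierarchies are what \citet{martin2022} and \citet{eldowa2026} study. We show that no error distribution corrects it for many overlapping nests at once.
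\\[1em]
The second part concerns additive errors whose laws are fixed in advance, possibly with a different law in each round. We give a countable class of Littlestone dimension two on which all such algorithms have linear regret (Theorem \ref{thm:linear}). Hence Follow the Perturbed Leader cannot learn every online learnable class. Finally, we prove a lower bound for every nest structure that contains the singletons (Theorem \ref{thm:disc}). It implies that correlated errors can remove the dependence on $n$ only if nest membership is linearly separable with a constant margin.
\\[1em]
{\bfseries Notation} We write $[n]=\{1,\ldots,n\}$ and denote the components of $x\in\R^n$ by $x^{(i)}$. The vector of ones is $e$, the indicator vector of a set $A$ is $\one_A$, and $\Delta_n$ is the probability simplex. We put $a_+=\max\{a,0\}$. Ties in an $\argmax$, and ties in an order defined by numerical values, are resolved in favor of the smaller index. The letters $c,C$ denote positive absolute constants that may change from line to line. A sum of $\tau$ independent fair signs is denoted by $S_\tau$. We use the inequalities $\E|S_\tau|\ge\sqrt{\tau/2}$ and
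\begin{equation}\label{eq:dyadic}
\sum_{k\in\mathbb Z}\min\left\{2^ky,\frac1{2^ky}\right\}\le4,\qquad y\ge0,
\end{equation}
where all terms are zero if $y=0$.

\section{Random Utility Review}
We first describe the algorithms under study. We then introduce the dependence structures and recall what an unrestricted learner can achieve on them.

\subsection{Additive Random Utility Algorithms}
Let $\Y\subset[-1,1]^n$ be a finite set with $\mathbf 0\in\Y=-\Y$. The learner knows $\Y$ and the horizon $T$. In round $t$ it selects a random alternative $i_t$ with law $x_t\in\Delta_n$ and then observes $u_t\in\Y$. With $U_t=u_1+\dots+u_t$, the regret is
\[
R_T=\max_{i}U_T^{(i)}-\sum_{t=1}^T\la x_t,u_t\ra .
\]
The \emph{regret of an algorithm on $\Y$} is the supremum of $R_T$ over all fixed sequences in $\Y$. Its infimum over all algorithms is the minimax regret $V_T(\Y)$. For a lower bound it suffices to estimate $\E R_T$ on a random sequence that is independent of the learner's randomness.

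\begin{tcolorbox}
\begin{algo}[ARUM algorithm]\label{algo:arum}\ \\
{\bfseries Input}: Random vectors $\epsilon_1,\ldots,\epsilon_T\in\R^n$, whose laws may depend on $\Y$ and $T$ but not on the rewards\\
{\bfseries Initialize}: $U_0=\mathbf 0$\\
{\bfseries For $t=1,\ldots,T$ do}:
\begin{itemize}
\item Select $i_t=\argmax_i\,\bigl(U_{t-1}^{(i)}+\epsilon_t^{(i)}\bigr)$
\item Observe $u_t$ and set $U_t=U_{t-1}+u_t$.
\end{itemize}
\end{algo}
\end{tcolorbox}

No density, moment or independence assumption is imposed. If $\epsilon_t=\eta\epsilon$ for an integrable $\epsilon$ with a density, then $x_t$ is the gradient of the surplus function $U\mapsto\E\max_i(U^{(i)}+\eta\epsilon^{(i)})$ at $U_{t-1}$. This is Algorithm 1 of \citet{mm2023}. All generalized extreme value, probit and error component models are therefore included.

\begin{exm}[Multinomial logit]\label{ex:mnl}
Independent Gumbel errors give exponential weights. If the components of each $u\in\Y$ differ by at most $\rho$, a suitable $\eta$ yields regret at most $\rho\sqrt{(T/2)\ln n}$ \citep[Theorem 2.2]{cbl2006}. In particular, the MNL has regret at most $\sqrt{2T\ln n}$ on every $\Y$.
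\end{exm}

\subsection{Nest Structures and Minimax Regret}
A \emph{nest structure} is a family $\N$ of subsets of $[n]$, called nests, which by convention includes $\emptyset$. Nests may overlap. The rewards are common shocks to a few nests:
\[
\Y_m(\N)=\Bigl\{\sum_{a=1}^m\xi_a\one_{N_a}\ \Big|\ \xi_a\in\{-1,1\},\ N_1,\ldots,N_m\in\N\text{ pairwise disjoint}\Bigr\}.
\]
The case $m=1$ is online binary classification. Indeed, let hypothesis $i$ label the instance $N$ by $\one_N^{(i)}$. The reward for a correct prediction is then $\one_N$ or $e-\one_N$, and adding $e$ changes neither the regret nor Algorithm \ref{algo:arum}.

Consider a complete binary tree in which each inner node carries a nest and has outgoing edges labelled ``inside'' and ``outside''. The tree is shattered if each path from the root to a leaf is obeyed by some alternative. The \emph{Littlestone dimension} of $\N$ is the largest depth of a shattered tree.

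\begin{lem}\label{lem:easy}
Let $r\ge2$ and suppose that no $r$ distinct nests have $r$ alternatives in common. Then the Littlestone dimension of $\N$ is at most $r+\log_2(r-1)$, and $V_T(\Y_m(\N))\le Cm\sqrt{rT}$ for all $m$ and $T$.
\end{lem}
\begin{proof}
In a shattered tree of depth $d\ge r$, follow the edge ``inside'' $r$ times. The nests on this path are distinct, and the leaves below give $2^{d-r}$ distinct alternatives that lie in all of them. Hence $2^{d-r}\le r-1$.

For the second claim let $\mathfrak R_T(\Y)=\sup\E\max_i\sum_{t\le T}\sigma_tu_t^{(i)}$. Here the $\sigma_t$ are independent fair signs, and the supremum is over all choices of $u_t\in\Y$ as functions of $\sigma_1,\ldots,\sigma_{t-1}$. We use two published results. By \citet{rst2015}, $V_T(\Y)\le2\mathfrak R_T(\Y)$. By \citet{alon2021}, $\mathfrak R_T(\{\one_N:N\in\N\})\le C\sqrt{dT}$ if $\N$ has Littlestone dimension $d$. Every element of $\Y_m(\N)$ is a sum of $m$ nest indicators minus a sum of $m$ nest indicators. The subadditivity of the maximum and the symmetry of the signs give the claim.
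\end{proof}

The GBPA template itself is no obstacle to reaching $V_T$. The following is a version of the universality theorem of \citet{sst2011}. Its potential follows a construction of \citet{pisier1975}.

\begin{prop}\label{prop:potential}
For every $\Y$ and $T$ there is a convex function $\Phi$ with subgradients in $\Delta_n$ such that playing $x_t\in\partial\Phi(U_{t-1})$ has regret at most $3V_T(\Y)$ on $\Y$.
\end{prop}
\begin{proof}
Put $V=V_T(\Y)$. With $\sigma_t$ and $u_t$ as in the last proof, and with $\tau$ ranging over bounded stopping times, define
\[
\Phi(U)=\sup_{(u_t),\,\tau}\E\Bigl[\max_i\Bigl(U+\sum_{t\le\tau}\sigma_tu_t\Bigr)^{(i)}-\frac VT\tau\Bigr].
\]
Every algorithm has mean reward zero against the vectors $\sigma_tu_t$, so $\mathfrak R_T(\Y)\le V$. Cutting time into blocks of length $T$ gives $\E\max_i\sum_{t\le\tau}\sigma_tu_t^{(i)}\le V\,\E\lceil\tau/T\rceil$. Thus $\Phi(\mathbf 0)\le V$. Moreover, $\Phi$ is convex and monotone, $\Phi(U)\ge\max_iU^{(i)}$, and $\Phi(U+he)=\Phi(U)+h$. In particular, its subgradients lie in $\Delta_n$.

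Prefixing one step shows that $\Phi(U+u)+\Phi(U-u)\le2\Phi(U)+2V/T$ for $u\in\Y$. For $x\in\partial\Phi(U)$ we have $\Phi(U-u)\ge\Phi(U)-\la x,u\ra$, and therefore
\[
\Phi(U+u)\le\Phi(U)+\la x,u\ra+2V/T.
\]
Summing over the rounds proves the assertion.
\end{proof}

\section{Lower Bounds for Random Priority Algorithms}
Our first lower bound uses only one property of random utility. Call $j$ a \emph{leader} in round $t$ if it maximizes $U_{t-1}^{(j)}$. Algorithm \ref{algo:arum} never passes over a leader in favor of an alternative with a smaller error.

\begin{dfn}[Random priority algorithm]\label{def:priority}
Let $i_t$ be a function of the past rewards and of a random seed $\omega$ that is independent of the rewards. We call this a \emph{random priority algorithm with $M$ orders} if $\omega$ determines, for each $t$ and each $h\in\R$, a list of $M$ strict total orders on $[n]$ with the following property. Whenever $\max_jU_{t-1}^{(j)}=h$, at least one order on the list for $(t,h)$ ranks no leader above $i_t$.
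\end{dfn}

\begin{exm}\label{ex:priority}
The following algorithms have $M=1$.
\begin{itemize}
\item[(a)] \emph{Adaptive step sizes.} Let $i_t$ maximize $U_{t-1}^{(i)}+\eta_t\epsilon_t^{(i)}$, where $\eta_t>0$ is any function of the past rewards and the errors. Order the alternatives by $\epsilon_t^{(i)}$.
\item[(b)] \emph{Non-additive utilities.} Let $i_t$ maximize $F_{t,i}(U_{t-1}^{(i)})$, where the $F_{t,i}$ are random nondecreasing functions with any joint law that is independent of the rewards. Order the alternatives by $F_{t,i}(h)$.
\item[(c)] \emph{Weighted averages.} Let $x_t^{(i)}$ be proportional to $\pi^{(i)}\phi_t(U_{t-1}^{(i)})$, where $\pi$ is a prior and the nondecreasing function $\phi_t\ge0$ may depend on the past. With independent standard exponential $Z_t^{(i)}$, we can take $i_t$ to maximize $\phi_t(U_{t-1}^{(i)})\pi^{(i)}/Z_t^{(i)}$. Order the alternatives by $\pi^{(i)}/Z_t^{(i)}$.
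\end{itemize}
An algorithm that uses the data to pick one of $M$ such models in each round has $M$ orders.
\end{exm}

We now construct nests of many different sizes. They overlap very little, yet to every fixed order they look like independent random sets. Fix integers $r\ge2$ and $m\ge1$, and put
\[
\gamma=\frac{10r-5}{4r^2},\qquad
K=\Bigl\lfloor\log_2\frac{n^{1-\gamma}}{m\ln^2n}\Bigr\rfloor,\qquad
p_k=\frac{n^{-\gamma}}{m2^k},\qquad \beta=n^{-1/5}.
\]
For $r=2$ we have $\gamma=15/16$, and $\gamma\to0$ as $r\to\infty$.

\begin{lem}\label{lem:ladder}
For all large $n$ there are a nest structure $\N(n,r,m)$ on $[n]$ and a random array $(N_{k,a})_{k\in[K],a\in[m]}$ of its nests with the following properties. The nests of the array are nonempty, pairwise disjoint and do not cover $[n]$. Moreover:
\begin{itemize}
\item[(N1)] No $r$ distinct nests of $\N(n,r,m)$ have $r$ alternatives in common.
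\item[(N2)] For every order on $[n]$, all $k<l$ and all $a,b$, the highest element of $N_{k,a}\cup N_{l,b}$ lies in $N_{l,b}$ with probability at most $2^{k-l}+\beta$.
\item[(N3)] For every $S\subset[n]$ and all $k,a$, we have $\bigl|\P(N_{k,a}\cap S=\emptyset)-(1-p_k)^{|S|}\bigr|\le\beta$.
\end{itemize}
\end{lem}
\begin{proof}
Generate an array by placing each alternative, independently, in the set $N_{k,a}$ with probability $p_k$ and in no set with the remaining probability. An alternative belongs to the support of the array, that is, to the union of its sets, with probability at most $n^{-\gamma}$. For this array the event in (N2), taken to fail if the union is empty, has probability at most $p_l/(p_k+p_l)\le2^{k-l}$. Also, (N3) holds with error zero.

Draw $Q=\lfloor n^{3/2}\rfloor$ independent arrays. There are at most $(n!+2^n)(Km)^2=\exp(O(n\ln n))$ events in (N2) and (N3). By Hoeffding's inequality, the frequency of a given event among the $Q$ arrays deviates from its probability by more than $\beta/2$ with probability at most $2\exp(-Q\beta^2/2)$. Since $Q\beta^2\sim n^{11/10}$, with probability tending to one no such deviation occurs.

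Call one of the arrays bad if it has an empty set, if it covers $[n]$, or if its support and the supports of $r-1$ other arrays have $r$ points in common. A given array is bad with probability at most
\[
Km\exp(-\ln^2n)+n^{-\gamma n}+Q^{r-1}n^rn^{-\gamma r^2}\le2n^{-1/4},
\]
because $np_K\ge\ln^2n$ and $\frac32(r-1)+r-\gamma r^2=-\frac14$. By Markov's inequality, with probability tending to one the fraction of bad arrays is at most $\beta/2$.

Fix an outcome with both properties and delete the bad arrays. This changes each frequency by at most $\beta/2$. Let $\N(n,r,m)$ consist of $\emptyset$ and all sets of the remaining arrays, and let the random array be uniform among them. Then (N2) and (N3) hold. Distinct nests with a common point come from distinct arrays, which gives (N1).
\end{proof}

The proof shows that these structures are typical: a random sparse system of nests has the stated properties after a vanishing fraction is removed. Property (N2) is an approximate form of min-wise independence \citep{broder2000}, with the randomness in the sets instead of the order.

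The adversary alternates between two moves. In a \emph{race}, the nests of one level receive fair coin flips. This raises the maximal cumulative reward and gives the learner nothing on average. In a \emph{catch-up}, the nests of the later levels are raised one by one to the new maximum. These rewards are predictable, but the learner can rarely collect them, because a much larger nest is in the lead. Successive races are a standard device \citep{bps2009,gofer2013}. The catch-up lets us run about $\ln n$ of them although the Littlestone dimension is bounded.

\begin{lem}\label{lem:relay}
Let $w\le m$, $s$, $J$, $\tau$ and $G$ be positive integers with $sJ\le K$ and $J\tau+J^2wG\le T$. Suppose that
\[
\theta:=Mw\Bigl(\frac1{2^s-1}+J\beta\Bigr)\le1.
\]
Then every random priority algorithm with $M$ orders has regret at least
\[
(1-\theta)\,JG\,\bigl(1-\P(S_\tau<G)^w\bigr)
\]
on $\Y_w(\N(n,r,m))$.
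\end{lem}
\begin{proof}
Draw the array of Lemma \ref{lem:ladder} and write $A_{j,a}=N_{sj,a}$ for $j\in[J]$ and $a\in[w]$. Let $\xi_{t,a}$ be fair signs. The array, the signs and the seed $\omega$ are independent. We define $J$ stages and numbers $0=h_0\le h_1\le\dots\le h_J$ that depend only on the signs. At the start of stage $j$, all members of the nests $A_{l,b}$ with $l\ge j$ have cumulative reward $h_{j-1}$, and no alternative has more.

The race of stage $j$ lasts $\tau$ rounds. Its rewards are $u_t=\sum_{a\le w}\xi_{t,a}\one_{A_{j,a}}$ until one of the $w$ random walks so defined reaches $G$, and zero afterwards. Let $g_j\in\{0,\ldots,G\}$ be the positive part of the largest final position of these walks, and put $h_j=h_{j-1}+g_j$. Then
\begin{equation}\label{eq:gain}
\E g_j\ge G\bigl(1-\P(S_\tau<G)^w\bigr).
\end{equation}
The catch-up reserves $G$ rounds for each pair $(l,b)$ with $j<l\le J$ and $b\le w$. The reward is $\one_{A_{l,b}}$ in the first $g_j$ of these rounds and zero in the others. This restores the invariant. All stages together take at most $T$ rounds, and any remaining rewards are zero.

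If $h_J>0$, the winner of the last race with $g_j>0$ ends with cumulative reward $h_J$. If $h_J=0$, so does any alternative outside the array. Hence $\max_iU_T^{(i)}=h_J=\sum_jg_j$.

In a race round the current signs are independent of $i_t$, of the array and of the past. The learner's expected reward is therefore zero. For the catch-up rounds, condition on $\omega$ and on all signs, and consider a stage with $g_j>0$. There is an index $a$, determined by the signs, such that the members of $A_{j,a}$ are leaders throughout the catch-up, with cumulative reward $h_j$. Let $t$ be a round with reward $\one_{A_{l,b}}$. If $i_t\in A_{l,b}$, then one of the $M$ orders for $(t,h_j)$ ranks $i_t$ above all of $A_{j,a}$. These orders are fixed by the conditioning, while the array still has its original law. By (N2),
\[
\P(i_t\in A_{l,b}\mid\omega,\xi)\le M\bigl(2^{-s(l-j)}+\beta\bigr).
\]
Summing over the catch-up, the learner's conditional expected reward is at most $\theta g_j$. Thus $\E R_T\ge(1-\theta)\sum_j\E g_j$, and \eqref{eq:gain} completes the proof.
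\end{proof}

We now obtain the main theorem.

\begin{thm}\label{thm:main}\
\begin{itemize}
\item[(a)] For every $\delta>0$ there is $C_\delta$ such that for all large $n$ there is a set $\Y\subset\{-1,0,1\}^n$ with the following properties. For all $T$ we have $V_T(\Y)\le C_\delta\sqrt T$. For all $T\ge C_\delta\ln^3n$, every random priority algorithm with one order has regret at least
\[
(1-\delta)\sqrt{2T\ln n}
\]
on $\Y$.
\item[(b)] For all large $n$, the structure $\N=\N(n,2,2)$ has Littlestone dimension at most two and $V_T(\Y_1(\N))\le C\sqrt T$ for all $T$. For $T\ge2$, every random priority algorithm with $M\le n^{1/20}$ orders has regret at least
\[
c\,\min\Bigl\{T^{2/3},\ \sqrt{\frac{T\ln n}{\ln(2M)}}\Bigr\}
\]
on $\Y_1(\N)$.
\end{itemize}
\end{thm}
\begin{proof}
(a) It suffices to prove the bound with $1-8\delta$ in place of $1-\delta$, for $\delta<1/8$. Choose $r$ with $\gamma\le\delta$. Next choose $m$ so large that $s=\lceil\log_2(1+m/\delta)\rceil$ satisfies $\log_2m\ge(1-\delta)s$, and that the maximum of $m$ independent standard normal variables exceeds $(1-\delta)\sqrt{2\ln m}$ with probability greater than $1-\delta$. Let $\Y=\Y_m(\N(n,r,m))$. The bound on $V_T(\Y)$ follows from (N1) and Lemma \ref{lem:easy}.

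We apply Lemma \ref{lem:relay} with
\[
w=m,\quad J=\lfloor K/s\rfloor,\quad\tau=\lfloor(1-\delta)T/J\rfloor,\quad G=\bigl\lfloor(1-\delta)\sqrt{2\tau\ln m}\bigr\rfloor .
\]
Since $J\le\log_2n$, we have $J^2mG\le J^{3/2}m\sqrt{2T\ln m}\le\delta T$ for $T\ge C_\delta\ln^3n$, so the stages fit into the horizon. In this range of $T$, $\tau$ tends to infinity with $n$. For large $n$ the central limit theorem therefore gives $1-\P(S_\tau<G)^m\ge1-\delta$. For large $n$ we also have $\theta\le2\delta$. Finally, $K=(1-\gamma-o(1))\log_2n$ gives $J\ln m\ge(1-3\delta)\ln n$. The regret is thus at least
\[
(1-2\delta)(1-\delta)^{5/2}(1-o(1))\sqrt{2TJ\ln m}\ \ge\ (1-8\delta)\sqrt{2T\ln n}.
\]

(b) The first two claims follow from Lemma \ref{lem:easy} with $r=2$. For large $n$ we have $K\ge\frac1{17}\log_2n$. Put $w=1$ and $s=\lceil\log_2(4M+1)\rceil$, so that $s\le K$. Let
\[
J=\min\bigl\{\lfloor K/s\rfloor,\lfloor(T/2)^{1/3}\rfloor\bigr\},\qquad\tau=\lfloor T/(2J)\rfloor,\qquad G=\lfloor\sqrt\tau\rfloor.
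\]
Then $J\tau\le T/2$ and $J^2G\le J^{3/2}\sqrt{T/2}\le T/2$. Moreover, $\theta\le\frac14+MK\beta\le\frac12$ for large $n$. The probability $\P(S_\tau\ge\sqrt\tau)$ is positive for each $\tau\ge1$ and has a positive limit, so it is bounded away from zero. Lemma \ref{lem:relay} gives regret at least $c\sqrt{JT}$, as claimed.
\end{proof}

By Example \ref{ex:mnl}, the constant in (a) cannot be improved. Part (b) shows that a learner who wants regret $O(\sqrt T)$ must choose among $n^{\Omega(1)}$ models on the basis of the data. In contrast, the single potential of Proposition \ref{prop:potential} has regret $O(\sqrt T)$ in both cases. Definition \ref{def:priority} does not cover errors that are built from the observed data, such as those of \citet{bh2026}, or rules that reweight past rounds.

\begin{rem}[Bandit feedback]
For the bandit algorithm of \citet[Algorithm 2]{mm2023} there is an additional and more elementary obstacle. It runs Algorithm \ref{algo:arum} on estimates that equal zero for all arms not yet pulled. Let $W_0=\emptyset$, and obtain $W_t$ from $W_{t-1}$ by adding the arm outside $W_{t-1}$ with the largest $\epsilon_t^{(i)}$. By induction, $i_t\in W_t$ whatever the rewards are. For $T\le n/2$, some arm $i$ therefore lies outside $W_T$ with probability at least $1/2$. Take unit vectors $v_1,\ldots,v_n$ in dimension $d=O(\ln n)$ with pairwise inner products at most $1/2$, and the constant rewards $u^{(j)}=(\la v_i,v_j\ra-1)/2$. For every error law the expected regret is at least $T/8$. A linear bandit algorithm achieves $O(\sqrt{dT\ln n})$ on such rewards \citep{bck2012}.
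\end{rem}

\section{Linear Regret and General Nest Structures}
For Algorithm \ref{algo:arum} more can be said, because its errors do not react to the rewards. If the errors are large, the algorithm is slow to follow a nest that pulls ahead. If they are small, two nests of similar size tend to have almost the same largest error, and the algorithm oscillates between them. The next lemma makes this precise. It allows a countable set of alternatives, in which case we require that the maxima in Algorithm \ref{algo:arum} are almost surely attained for every reward sequence.

\begin{lem}\label{lem:seesaw}
Let $0<\kappa\le1/4$ and $L=\lfloor\min\{T,\sqrt{T/\kappa}\}/400\rfloor\ge1$. Suppose there are random finite nonempty sets $A,B$ and random nests $N_0,N\in\N$ with $\emptyset\ne N_0\subset A\subset N$ and $B\cap N=\emptyset$, such that
\begin{equation}\label{eq:insep}
\P(S\text{ meets exactly one of }A\text{ and }B)\le\kappa\qquad\text{for every set }S.
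\end{equation}
Suppose further that one of the following holds:
\begin{itemize}
\item[(i)] $A$ and $B$ are always nests;
\item[(ii)] there are $n\le T/(8L)$ alternatives and all singletons are nests.
\end{itemize}
Then Algorithm \ref{algo:arum} has regret at least $L/8$ on $\Y_1(\N)$ for every choice of errors.
\end{lem}
\begin{proof}
Draw $(A,B,N_0,N)$ independently of the errors. Put $H=\lceil4\kappa L\rceil\le L$, $t_0=\lfloor T/4\rfloor+L$ and $I=\{t_0+1,\ldots,T-L\}$, so that $|I|\ge T/2$. Define
\[
\alpha_t=\P\Bigl(\max_{i\in A}\epsilon_t^{(i)}\le\max_i\epsilon_t^{(i)}-L\Bigr),\qquad\bar\alpha=\frac1{|I|}\sum_{t\in I}\alpha_t .
\]

\emph{Case $\bar\alpha\ge1/4$.} Choose an interval of $L$ rounds uniformly at random. Let the reward be $\one_{N_0}$ in this interval and zero elsewhere. The regret is the expected number of rounds in the interval with $i_t\notin N_0$. A round $t\in I$ lies in the interval with probability at least $L/T$. The lead of $N_0$ is then at most $L-1$, so $i_t\notin N_0$ on the event that defines $\alpha_t$. Hence $\E R_T\ge(L/T)\sum_{t\in I}\alpha_t\ge L/8$.

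\emph{Case $\bar\alpha<1/4$.} Consider the states
\[
W_j=2L\one_{A\cup B}+j\one_N,\qquad -H\le j\le H.
\]
Under (i), $W_j$ can be reached in at most $5L\le t_0$ rounds. Under (ii), we subtract $2Le$ from all the states, which does not affect the choices. They can then be reached in at most $2nL+H\le t_0$ rounds, by lowering the alternatives outside $A\cup B$ one at a time and then playing $\pm\one_N$.

Draw $j$ uniformly from $\{-H,\ldots,H-1\}$. Use the first $t_0$ rounds to reach $W_j$ or $W_{j+1}$, each with probability $1/2$. Afterwards alternate between these two states with the rewards $\pm\one_N$. Under (i), the learner earns at most $5L$ in the first $t_0$ rounds, and the members of $B$ end with $2L$. Under (ii), it earns at most $H$ in these rounds, and the members of $B$ end with $0$. In both cases
\begin{equation}\label{eq:setup}
\E R_T\ge-3L-\sum_{t>t_0}\E u_t^{(i_t)}.
\end{equation}

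Fix $t>t_0$. Let $\chi(j)$ indicate that the choice at state $W_j$ with error $\epsilon_t$ lies in $N$. Given $j$, the pair $(U_{t-1},u_t)$ equals $(W_j,\one_N)$ or $(W_{j+1},-\one_N)$ with equal probability. Averaging over $j$ gives a telescoping sum:
\begin{equation}\label{eq:telescope}
\E u_t^{(i_t)}=-\frac1{4H}\,\E\bigl[\chi(H)-\chi(-H)\bigr].
\end{equation}
Since $\chi$ is nondecreasing, the difference in brackets is nonnegative.

Condition on $\epsilon_t=z$ and normalize $\max_iz^{(i)}=0$. Put $z_A=(2L+\max_{i\in A}z^{(i)})_+$ and define $z_B$ in the same way. Applying \eqref{eq:insep} to the sets $\{i:2L+z^{(i)}>y\}$ and integrating over $y\in[0,2L]$ gives
\[
\E|z_A-z_B|\le2\kappa L\le H/2.
\]
By Markov's inequality and averaging over $z$, the event $\{z_A>L,\ |z_A-z_B|<H\}$ has probability at least $1/2-\alpha_t$. On this event both $z_A$ and $z_B$ are positive. Up to the common shift used under (ii), the maximum of $W_j+z$ is then $j+z_A$ on $N$ and $z_B$ outside $N$. Thus $\chi(H)=1$ and $\chi(-H)=0$. By \eqref{eq:setup} and \eqref{eq:telescope},
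\[
\E R_T\ge-3L+\frac1{4H}\sum_{t\in I}\Bigl(\frac12-\alpha_t\Bigr)\ge\frac T{32H}-3L\ge L.
\]
The last step uses $LH\le L+4\kappa L^2\le T/128$.
\end{proof}

\begin{thm}\label{thm:linear}\
\begin{itemize}
\item[(a)] For all large $n$, all $T$ and every choice of errors, Algorithm \ref{algo:arum} has regret at least $c\min\{T,\sqrt{T\ln n}\}$ on $\Y_1(\N(n,2,2))$.
\item[(b)] There is a nest structure $\N$ on a countable set, of Littlestone dimension at most two, with the following properties. For every $T$ we have $V_T(\Y_1(\N))\le C\sqrt T$. For every $T$ and every choice of errors, Algorithm \ref{algo:arum} has regret at least $T/6400$ on $\Y_1(\N)$.
\end{itemize}
\end{thm}
\begin{proof}
Rewarding one of two disjoint nonempty nests in the first round, and nothing afterwards, forces regret at least $1/2$. We may therefore assume $T\ge400$.

(a) Draw the array of Lemma \ref{lem:ladder} and an independent uniform $k\in[K]$. Put $N_0=A=N=N_{k,1}$ and $B=N_{k,2}$. Given $k$, property (N3) shows that $S$ meets exactly one of $A$ and $B$ with probability at most
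\[
2\min\bigl\{1-(1-p_k)^{|S|},\,(1-p_k)^{|S|}\bigr\}+2\beta\le2\min\Bigl\{p_k|S|,\frac1{p_k|S|}\Bigr\}+2\beta .
\]
By \eqref{eq:dyadic}, the average over $k$ is at most $8/K+2\beta$. For large $n$, condition \eqref{eq:insep} thus holds with $\kappa=9/K\le1/400$. Lemma \ref{lem:seesaw}(i) gives the claim, since $K\ge\frac1{17}\log_2n$.

(b) Take the disjoint union of the structures $\N(n,2,2)$ over all large $n$, and add an outside option that belongs to no nest. Two distinct nests share at most one alternative, so the Littlestone dimension is at most two. Given $T$, use the pair $(A,B)$ from a block with $\kappa\le1/T$. Lemma \ref{lem:seesaw}(i) gives regret at least $\lfloor T/400\rfloor/8\ge T/6400$.

For the upper bound, Lemma \ref{lem:easy} provides an algorithm with regret at most $C\sqrt T$ for the outside option together with the first $\nu$ blocks. There are countably many histories, so along a subsequence $\nu\to\infty$ all choice probabilities converge. Assign any mass lost in the limit to the outside option. Each reward vector has finite support, so the regret bound passes to the limit.
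\end{proof}

\begin{rem}[Dimension two is the threshold]
Suppose that the Littlestone dimension is at most one. Then each nest or its complement consists of alternatives that no nest distinguishes. After merging such alternatives, every reward in $\Y_1(\N)$ has at most one nonzero component, up to a multiple of $e$. Independent uniform errors on $[0,\sqrt T]$ then give regret $O(\sqrt T)$ for every $n$ \citep{kv2005}.
\end{rem}

\begin{cor}[Price of random utility]
Let $n$ be large and $T\ge\ln n$. The supremum, over all $\Y$ with $V_T(\Y)>0$, of the ratio between the best regret of Algorithm \ref{algo:arum} and $V_T(\Y)$ lies between $c\sqrt{\ln n}$ and $2\sqrt{\ln n}$.
\end{cor}
\begin{proof}
The lower bound follows from Theorem \ref{thm:linear}(a) and Lemma \ref{lem:easy}. For the upper bound, let $\rho$ be the largest difference between two components of a vector $u\in\Y$. Playing this vector with fair signs gives $V_T(\Y)\ge\frac\rho2\E|S_T|\ge\rho\sqrt{T/8}$. Now apply Example \ref{ex:mnl}.
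\end{proof}

Finally, we turn to arbitrary nest structures. Let $\sigma(N,i)=1$ if $i\in N$ and $\sigma(N,i)=-1$ otherwise. The following parameter is standard in communication complexity.

\begin{dfn}[Discrepancy]
With $\mu$ ranging over the probability distributions on $\N\times[n]$, the discrepancy of $\N$ is
\[
D(\N)=\min_\mu\ \max_{\mathcal A\subset\N,\ S\subset[n]}\ \Bigl|\sum_{N\in\mathcal A}\sum_{i\in S}\mu(N,i)\,\sigma(N,i)\Bigr|.
\]
\end{dfn}

\begin{thm}\label{thm:disc}
Let $\N$ be any nest structure on $n\ge2$ alternatives that contains all singletons, and let $T\ge n^2\ln(2n)$. For every choice of errors, Algorithm \ref{algo:arum} has regret at least
\[
c\sqrt{T\ln\bigl(1/D(\N)\bigr)}
\]
on $\Y_1(\N)$.
\end{thm}
\begin{proof}
Write $D=D(\N)$. Fair signs on one singleton force regret at least $\sqrt{T/8}$, so we may assume that $D$ is smaller than a suitable absolute constant. Let $\mu$ attain the minimum. Some alternative carries mass at least $1/n$, and at least half of this mass has the same sign. Hence $D\ge1/(2n)$.

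Put $\mu_N^+(S)=\sum_{i\in S\cap N}\mu(N,i)$ and $\mu_N^-(S)=\sum_{i\in S\setminus N}\mu(N,i)$. Splitting $\N$ according to the sign of the difference shows that
\begin{equation}\label{eq:disc}
\sum_N|\mu_N^+(S)-\mu_N^-(S)|\le2D\qquad\text{for every }S.
\end{equation}
Let $\lambda_N=\min\{\mu_N^+([n]),\mu_N^-([n])\}$. By \eqref{eq:disc} with $S=[n]$, we have $\sum_N\lambda_N\ge\frac12-D\ge\frac14$. Draw a nest $N$ with probability proportional to $\lambda_N$, and let $P_N^\pm=\mu_N^\pm/\mu_N^\pm([n])$. Since
\[
\lambda_N|P_N^+(S)-P_N^-(S)|\le|\mu_N^+(S)-\mu_N^-(S)|+|\mu_N^+([n])-\mu_N^-([n])|,
\]
inequality \eqref{eq:disc} gives $\E|P_N^+(S)-P_N^-(S)|\le16D$ for every $S$.

Let $J=\lfloor\frac12\log_2(1/D)\rfloor$ and draw $k$ uniformly from $[J]$. Given $N$ and $k$, let $A$ and $B$ be independent, each consisting of $2^k$ independent samples, from $P_N^+$ and $P_N^-$ respectively. Let $N_0$ be the singleton formed by the first sample of $A$. Then $N_0\subset A\subset N$ and $B\cap N=\emptyset$.

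Fix $S$. Given $N$ and $k$, let $\pi_A$ and $\pi_B$ be the probabilities that $A$ and $B$ meet $S$. Exactly one of them meets $S$ with conditional probability at most
\[
2\pi_A(1-\pi_A)+|\pi_A-\pi_B|\le2\min\Bigl\{2^kP_N^+(S),\frac1{2^kP_N^+(S)}\Bigr\}+2^k|P_N^+(S)-P_N^-(S)|.
\]
By \eqref{eq:dyadic}, the average over $k$ and $N$ is at most $8/J+16\sqrt D$. As $D$ is small, \eqref{eq:insep} holds with $\kappa=9/J\le1/400$. Moreover, $1/\kappa\le\ln(2n)\le T/n^2$, so $400\le\sqrt{T/\kappa}\le T/n$. Hence $L=\lfloor\sqrt{T/\kappa}/400\rfloor\ge1$ and $n\le T/(8L)$. Lemma \ref{lem:seesaw}(ii) gives the claim.
\end{proof}

\begin{exm}[Points and lines]
Let the alternatives be the $n=q^2+q+1$ points of a projective plane of order $q$, and let the nonempty nests be the lines and the singletons. Lemma \ref{lem:easy} gives $V_T(\Y_1(\N))\le C\sqrt T$. Let $\mu$ spread mass $1/2$ uniformly over the incident line--point pairs and mass $1/2$ over the other line--point pairs. The incidence matrix has density $p=(q+1)/n\le1/2$ and second singular value $\sqrt q$. If a set $\mathcal A$ of lines and a set $S$ of points have $I$ incidences, their signed mass has absolute value
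\[
\frac{\bigl|I-p|\mathcal A||S|\bigr|}{2p(1-p)n^2}\le\frac{n\sqrt q}{pn^2}\le\frac1{\sqrt q}.
\]
Hence, for $T\ge n^2\ln(2n)$, the best regret of Algorithm \ref{algo:arum} on this explicit structure has order $\sqrt{T\ln n}$. \citet{fx2015} used lines in a finite plane for a different separation, between the Littlestone dimension and the sample complexity of private learning.
\end{exm}

Discrepancy is dual to the margin of a linear representation \citep{ls2009}. This turns Theorem \ref{thm:disc} into a necessary condition for correlated errors to succeed.

\begin{cor}
In the setting of Theorem \ref{thm:disc}, suppose that Algorithm \ref{algo:arum} has regret at most $\sqrt{\rho T}$ for some choice of errors. Then there are attribute vectors $v_i$ and coefficient vectors $b_N$, all of Euclidean norm at most one, such that
\[
\sigma(N,i)\,\la b_N,v_i\ra\ge\exp(-C\rho)\qquad\text{for all }N\in\N,\ i\in[n].
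\]
\end{cor}
\begin{proof}
Theorem \ref{thm:disc} gives $D(\N)\ge\exp(-C\rho)$. By the minimax theorem there is a distribution $\nu$ on triples $(\xi,\mathcal A,S)$, with $\xi\in\{-1,1\}$, such that
\[
\sigma(N,i)\,\E_\nu\bigl[\xi\,\one\{N\in\mathcal A\}\,\one\{i\in S\}\bigr]\ge D(\N)
\]
for all $N$ and $i$. Take $b_N=\xi\one\{N\in\mathcal A\}$ and $v_i=\one\{i\in S\}$ as elements of the finite-dimensional space $L^2(\nu)$.
\end{proof}

Thus an additive model can have regret $O(\sqrt T)$ for all horizons, uniformly in $n$, only if the nests are cut out by linear attributes with a constant margin. We do not know whether this condition is also sufficient.

\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2014)]{alst2014} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.
\bibitem[Abernethy et~al.(2016)]{alt2016} J.~Abernethy, C.~Lee, and A.~Tewari. Perturbation techniques in online learning and optimization. In \emph{Perturbations, Optimization, and Statistics}. MIT Press, 2016.
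\bibitem[Alon et~al.(2021)]{alon2021} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.
\bibitem[Ben-David et~al.(2009)]{bps2009} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem[Broder et~al.(2000)]{broder2000} A.~Broder, M.~Charikar, A.~Frieze, and M.~Mitzenmacher. Min-wise independent permutations. \emph{Journal of Computer and System Sciences}, 60, 2000.
\bibitem[Bubeck et~al.(2012)]{bck2012} S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. In \emph{COLT}, 2012.
\bibitem[Buzaglo and Hazan(2026)]{bh2026} G.~Buzaglo and E.~Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl2006} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
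\bibitem[Eldowa et~al.(2026)]{eldowa2026} K.~Eldowa, T.~Rahier, A.~Cablant, P.~Mertikopoulos, and P.~Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.
\bibitem[Feldman and Xiao(2015)]{fx2015} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM Journal on Computing}, 44, 2015.
\bibitem[Gofer et~al.(2013)]{gofer2013} E.~Gofer, N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. Regret minimization for branching experts. In \emph{COLT}, 2013.
\bibitem[Hazan and Koren(2016)]{hk2016} E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016.
\bibitem[Hofbauer and Sandholm(2002)]{hs2002} J.~Hofbauer and W.~Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica}, 70, 2002.
\bibitem[Kalai and Vempala(2005)]{kv2005} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.
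\bibitem[Kim and Tewari(2019)]{kt2019} B.~Kim and A.~Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. In \emph{NeurIPS}, 2019.
\bibitem[Kot{\l}owski and Warmuth(2015)]{kw2015} W.~Kot{\l}owski and M.~Warmuth. PCA with Gaussian perturbations. arXiv:1506.04855, 2015.
\bibitem[Linial and Shraibman(2009)]{ls2009} N.~Linial and A.~Shraibman. Learning complexity vs communication complexity. \emph{Combinatorics, Probability and Computing}, 18, 2009.
\bibitem[Martin et~al.(2022)]{martin2022} M.~Martin, P.~Mertikopoulos, T.~Rahier, and H.~Zenati. Nested bandits. In \emph{ICML}, 2022.
\bibitem[Melo(2021)]{melo2021} E.~Melo. Learning in random utility models via online decision problems. arXiv:2112.10993, 2021.
\bibitem[Melo and M\"uller(2023)]{mm2023} E.~Melo and D.~M\"uller. Discrete choice multi-armed bandits. arXiv:2310.00562, 2023.
\bibitem[Melo and M\"uller(2025)]{mm2025} E.~Melo and D.~M\"uller. Beyond softmax: A new perspective on gradient bandits. arXiv:2510.03979, 2025.
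\bibitem[Pisier(1975)]{pisier1975} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20, 1975.
\bibitem[Rakhlin et~al.(2015)]{rst2015} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.
\bibitem[Srebro et~al.(2011)]{sst2011} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NIPS}, 2011.
\end{thebibliography}
\end{document}
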